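# Pairwise Noise Can Hide the Closed-Form Features of Word2Vec-like Models Until the Corpus Is Nearly Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Karkada, Simon, Bahri and DeWeese showed that a reweighted quartic approximation of `word2vec` learns the top eigenvectors of an explicit co-occurrence matrix $M^\star$. We ask how many independently sampled word pairs are needed to determine these features as the vocabulary size $V$ grows. Our main result concerns languages whose pointwise mutual information carries independent noise satisfying Krein's condition, as Gaussian noise does. In such a language, any sufficiently small entrywise edit can be made to $M^\star$ with a vanishing effect on the law of the corpus. For Gaussian noise and a bounded signal, edits of constant size are invisible to $o(V^2/\log V)$ pairs under uniform word frequencies, and to $o(V^2\log V)$ pairs under Zipf's law. If the signal is weak, the edits can replace the learned embeddings by prescribed small, centered ones. In contrast, $\omega(V)$ pairs determine the unreweighted `word2vec` loss on bounded embeddings. We also find the exact eigenvalue above which a feature can always be partially recovered, for both frequency laws. With uniform frequencies and $cV^2/\log V$ pairs, it is $e^{-\sqrt{8c}}\,V$.

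## 1 Introduction

A solvable model of representation learning says which statistics of the data become features. To interpret those features as properties of a language, one also needs to know that a corpus of the available size determines them.

Karkada et al. (2025) give such a model for word embeddings. They expand the `word2vec` loss (Mikolov et al., 2013) to quartic order and reweight it so that every word pair has the same total weight. The resulting *quadratic word embedding model* (QWEM) factorizes

$$M^\star_{ij}=2\,\frac{P_{ij}-P_iP_j}{P_{ij}+P_iP_j},$$

and its features and learning times can be read from the spectrum of $M^\star$. Their theory needs no model of the data, but it takes the pair probabilities as known. A bounded number of features has only $O(V)$ parameters, so one might hope for an equally distribution-free theory based on a nearly linear number of sampled pairs.

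**Contributions.** We show that no such extension exists, whatever algorithm processes the sample.

- Under a mild condition on its pairwise noise, a language has statistically indistinguishable twins whose targets differ from its own by any prescribed small matrix (Theorem 1). When the signal is weak, a twin can have entirely different embeddings (Corollary 2).
- The obstruction persists for every continuous, ratio-based reweighting that equalizes the pair weights and has a nonconstant target (Proposition 3).
- For every frequency profile with vanishing maximum, we locate the worst-case threshold for partial feature recovery within a factor of two (Theorems 5 and 6). For uniform and Zipf frequencies at their critical corpus sizes, we locate it exactly.

**Relation to previous work.** Nearly linear sample sizes suffice when the pair distribution is a low-rank mixture (Huang et al., 2018), or when bounded low-rank parameters are observed through a known link (Davenport et al., 2014). Fan (2026) gives the asymptotic variance of a single empirical PMI entry. Signal-plus-noise models of the PMI matrix are common; see Yin and Shen (2018). We show that noise of not exactly known shape, when it belongs to the language itself, raises the sample size to nearly quadratic.

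The closest work concerns scalar functionals of a distribution on $k$ symbols, such as entropy and support size. Their worst-case sample complexity is of order $k/\log k$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Our scale $V^2/\log V$ is the case $k=V^2$. We follow the duality between approximation and indistinguishable priors used there, which goes back to Lepski et al. (1999). Polyanskiy and Wu (2019) combine that duality with complex analysis.

Our results differ in three ways. They concern eigenvectors. The lower bound holds around each sufficiently noisy language. Finally, the threshold is exact, whereas the constants in the exponents of Wu and Yang's upper and lower bounds differ.

Several tools are classical. Our edits adapt the Hardy-space proof of Krein's criterion for an indeterminate moment problem (Krein, 1945; Lin, 1997); the log-normal example is due to Stieltjes and Heyde (1963). Our approximants follow Bernstein's construction (Akhiezer, 1956), and our extremal noise laws are smoothed Clark measures (Clark, 1972). Hiding signs in the laws of edge variables is the idea of the labelled block model (Heimlicher et al., 2012).

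## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm, or the Euclidean norm of a vector, and $J=\mathbf 1\mathbf 1^\top$. Scalar functions act entrywise on matrices. All objects are sequences indexed by $V\to\infty$. For random quantities, $o(\cdot)$ is meant in probability, and "with high probability" means with probability tending to one.

**Setup.** A *language* is a symmetric probability distribution $P$ on pairs of words, with positive marginals $P_i$. It may be random. A *corpus* consists of $n\ge V$ pairs drawn independently from $P$.

A *profile* is a positive probability vector $p$ with $\max_ip_i\to0$. A language *has profile $p$* if

$$\frac1V\sum_i\left|\frac{P_i}{p_i}-1\right|\to0 .$$

The learner knows $p$. The *flat* profile is $p_i=1/V$, and the *Zipf* profile is $p_i\propto1/i$. We measure the scarcity of data by

$$K_{ij}=\exp\!\left(-\sqrt{8np_ip_j\log V}\right),\qquad \kappa_V=\|K\|/V\in(0,1). \tag{1}$$

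For the flat profile, $\kappa_V\to1$ when $n=o(V^2/\log V)$. For the Zipf profile, $\kappa_V\to1$ when $n=o(V^2\log V)$.

**Primer on QWEMs.** Let $r_{ij}=P_{ij}/(P_iP_j)$, so that $\log r_{ij}$ is the pointwise mutual information (PMI). Karkada et al. weight positive and negative pairs by nonnegative symmetric coefficients $\Psi^\pm_{ij}$, subject to

$$\Psi^+_{ij}P_{ij}+\Psi^-_{ij}P_iP_j=g \tag{2}$$

for a constant $g$. They show that the quartic loss of $W\in\mathbb R^{V\times d}$ is then $\frac g4\|WW^\top-M^\star\|_F^2$ plus a constant. For their choice $\Psi^\pm_{ij}=(P_{ij}+P_iP_j)^{-1}$,

$$M^\star=f(r),\qquad f(r)=2-\frac4{1+r}.$$

At a minimizer, $WW^\top=\sum_{k\le d}\max(\lambda_k,0)v_kv_k^\top$, where $(\lambda_k,v_k)$ are the top eigenpairs of $M^\star$. We call the unit eigenvectors *features*. Since $|f|\le2$, every eigenvalue is at most $2V$.

We use the following model of pair-specific variation.

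**Setting (Noisy language).** Let $\xi_{ij}=\xi_{ji}\sim\nu_{ij}$ be independent for $i\le j$. Put

$$a_{ij}=e^{\xi_{ij}},\qquad P_{ij}=p_ip_ja_{ij}/Z,$$

where $Z$ normalizes $P$. Assume that the $a_{ij}$ are uniformly integrable and that $\max_i|\sum_jp_j\mathbb Ea_{ij}-1|\to0$.

Such a language has profile $p$, and $\xi_{ij}$ is asymptotically its PMI (Lemma 7). The means of the $\xi_{ij}$ may encode any signal consistent with these conditions.

## 3 Invisible Edits

### 3.1 The target can be edited with almost no effect on the corpus.

Let $\nu_*$ be the hyperbolic secant law, with density $1/(2\pi\cosh(x/2))$. For a law $\nu$ with a density, define

$$D(\nu)=\mathrm{KL}(\nu_*\,\|\,\nu),$$

and set $D(\nu)=\infty$ otherwise. Finiteness of $D(\nu)$ is Krein's condition, written in the PMI variable. The law $\nu_*$ has mean $0$, variance $\pi^2$ and entropy $\log4\pi$. Hence

$$e^{-D(\mathcal N(m,\sigma^2))}=\frac{\sqrt{8\pi}}{\sigma}\exp\!\left(-\frac{\pi^2+m^2}{2\sigma^2}\right). \tag{3}$$

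Two languages with the same profile are *twins* if the total variation distance between the laws of their corpora tends to zero. These laws include the randomness of the languages.

**Theorem 1 (Invisible edits).** *Let $P$ be a noisy language and let $0<\eta\le1$. Let $E$ be any deterministic symmetric matrix with*

$$|E_{ij}|\le\eta\exp\!\left(-D(\nu_{ij})-9\sqrt{np_ip_j\log V}\right). \tag{4}$$

*Then $P$ has a noisy twin $P'$ such that*

$$\|M^\star(P')-M^\star(P)-E\|=o(V).$$

*Its noise laws satisfy $(1-\eta)\nu_{ij}\le\nu'_{ij}\le(1+\eta)\nu_{ij}$ and $\mathbb Ea'_{ij}=\mathbb Ea_{ij}$.*

*Proof.* See Appendix A.2. In the variable $u=\pm\sqrt{a_{ij}}$, the target $f(u^2)$ is an affine function of the Poisson kernel at the point $\mathrm i$. We perturb the density of $u$ by the real part of $e^{\mathrm i\tau u}$ times an outer function. The mean of the target moves by $e^{-D-\tau}$. A Poisson count of intensity $\mu u^2$ changes in law by at most $e^{-\tau^2/8\mu}$.

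The theorem puts no rank or sign restriction on $E$. If the $D(\nu_{ij})$ are bounded and $\kappa_V\to1$, then all but $o(V^2)$ entries can be moved independently by a constant amount.

### 3.2 The edits can overwrite the learned embeddings.

**Corollary 2 (Prescribed embeddings).** *Suppose $\kappa_V\to1$. Fix $\sigma,b>0$ with*

$$2b<\frac{\sqrt{8\pi}}\sigma\exp\!\left(-\frac{\pi^2+(b+\sigma^2/2)^2}{2\sigma^2}\right).$$

*Let $P$ be a noisy language with $\xi_{ij}\sim\mathcal N(S_{ij}-\sigma^2/2,\sigma^2)$ and $|S_{ij}|\le b$. Let $T$ be any positive semidefinite matrix of rank at most $d$ with $T\mathbf 1=0$ and $|T_{ij}|\le b$. Then $P$ has a twin for which every QWEM minimizer satisfies*

$$\|WW^\top-T\|=o(V).$$

*Proof.* See Appendix A.2. The edit cancels the signal and inserts $T$.

For example, $\sigma=3/2$ and $b=1/10$ satisfy the hypothesis. The Gram matrix $T$ need have no relation to the signal $S$. Its eigenvalues can also be chosen, and these set the order and timing of the learning steps in the closed-form dynamics.

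### 3.3 Other ratio-based reweightings pay the same price.

Condition (2) allows any way of dividing the weight $g$ between positive and negative examples. Suppose the division depends continuously on $r_{ij}$. The target is then $\varphi(r)$ for a continuous function $\varphi:(0,\infty)\to[-2,2]$.

**Proposition 3 (Every nonconstant rule).** *Let $\varphi$ be bounded, continuous and nonconstant. Let $P$ be a noisy language in which every $\nu_{ij}$ equals a fixed law $\nu$ with $D(\nu)<\infty$. Suppose $\kappa_V\to1$. There is $c=c(\varphi,\nu)>0$ such that, for every deterministic symmetric $E$ with $|E_{ij}|\le c$, some twin $P'$ satisfies*

$$\|\varphi(r')-\varphi(r)-E\|=o(V).$$

*Proof.* See Appendix A.2. A bounded function that ignored all our perturbations would be the real boundary value of a bounded analytic function, and hence constant.

Without reweighting, the situation is different. Let

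$$\mathcal L_P(W)=\sum_{ij}P_{ij}\log(1+e^{-w_i^\top w_j})+P_iP_j\log(1+e^{w_i^\top w_j})$$

be the tied `word2vec` loss, and let $\hat P$ be the symmetrized empirical distribution. The following is the max-norm argument of Srebro and Shraibman (2005), which we include for comparison.

**Proposition 4.** *For every language and every $d$,*

$$\mathbb E\sup_{\max_i\|w_i\|\le R}|\mathcal L_{\hat P}(W)-\mathcal L_P(W)|\le CR^2\sqrt{V/n},$$

*where $C$ is an absolute constant.*

Twins can be coupled so that their corpora agree with high probability. If $n/V\to\infty$, their `word2vec` losses therefore agree up to $o(1)$ on all bounded embeddings. By Corollary 2, their QWEM embeddings may still be unrelated.

## 4 A Sharp Threshold for Feature Recovery

We now ask how strong a feature must be for the corpus to reveal something about it. Assume throughout this section that $\kappa_V\to\kappa$.

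The *flat critical regime* is $p_i=1/V$ and $n\sim cV^2/\log V$, with $0<c<\infty$. A profile is *top-heavy* if some $o(V)$ words carry mass $1-o(1)$. The Zipf profile is top-heavy, as its first $\lceil V/\log V\rceil$ words show. Define

$$\theta_+=\begin{cases}\kappa&\text{in the flat critical regime,}\\2\kappa&\text{otherwise,}\end{cases}\qquad\theta_-=\begin{cases}2\kappa&\text{for a top-heavy profile,}\\\kappa&\text{otherwise.}\end{cases}$$

**Theorem 5 (Recovery above the threshold).** *Fix $\delta>0$. From $p$ and the corpus one can compute a symmetric matrix $\hat M$ and an orthogonal projector $\Pi$ with the following property. For every language with profile $p$, with high probability,*

$$\|\hat M-M^\star\|\le(\theta_++\delta)V,$$

*the rank of $\Pi$ is bounded independently of $V$, and every feature $v$ with eigenvalue $\lambda>\delta V$ satisfies*

$$\|v-\Pi v\|\le\frac{\theta_++\delta}{\lambda/V-\delta}.$$

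*Proof.* See Appendix A.3. We approximate $f(u^2)$ by an entire function of exponential type and estimate that function without bias. Individual entries may have variance almost $V$, which the operator norm tolerates.

For any fixed $\theta>\theta_+$, a subspace of bounded dimension thus captures a constant fraction of each feature with eigenvalue at least $\theta V$. No noise model is needed.

**Theorem 6 (No recovery below the threshold).** *Fix $0<\theta<\theta_-$. There is a random language with profile $p$ such that $\lambda_1(M^\star)\ge\theta V$ with high probability, and the following holds. If $\Pi$ is any orthogonal projector computed from the corpus, with rank at most $d=o(V)$, then*

$$\sup\{\|\Pi v\|: v\text{ is a feature with eigenvalue at least }\theta V\}\to0$$

*in probability. If $\theta<\kappa\,e^{-D(\mathcal N(-\sigma^2/2,\sigma^2))}$, the language can be taken to be a mixture of noisy languages in which each off-diagonal $\xi_{ij}$ has exactly the law $\mathcal N(-\sigma^2/2,\sigma^2)$.*

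*Proof.* See Appendix A.4. We give each word a random sign and edit each pair according to the product of its signs. The corpus carries only $o(V)$ information about the $V$ signs.

The two theorems meet in the following cases.

| Profile | Number of pairs | Exact threshold for $\lambda/V$ |
|---|---|---|
| Flat | $n\sim cV^2/\log V$ | $e^{-\sqrt{8c}}$ |
| Zipf | $n\sim cV^2\log V$ | $2\lVert\mathcal K_c\rVert$ |

Here $\mathcal K_c$ is the integral operator on $L^2[0,1]$ with kernel $e^{-\sqrt{8c/(xy)}}$. The second row follows from (1) by bounded convergence. As $c\to0$, the Zipf threshold tends to $2$, the largest value that $\lambda/V$ can take. Both thresholds tend to zero as $c\to\infty$.

## 5 FAQ

**Does this contradict the closed-form theory?** No. Karkada et al. describe training on a given table of pair probabilities, and that table may be empirical. We bound how well any sample can determine the features of the distribution behind it. They use $V=10^4$ and two billion tokens, and $V^2\log V$ is then about $9\times10^8$. At $V=10^6$ it exceeds $10^{13}$. These numbers only indicate scale, since our results are asymptotic.

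**Which approximation is responsible?** The reweighting. With weights fixed in advance, both the logistic and the quartic loss are linear in $P_{ij}$ once the marginals are given. Condition (2) makes the weights depend on $P_{ij}$ itself, which a sparse corpus cannot resolve.

**Can one simply insert the empirical counts into $M^\star$?** Not in the flat critical regime. At most $2n=o(V^2)$ entries of the empirical target differ from $-2$, so it is within $o(V)$ of $-2J$. Theorem 5 estimates $M^\star$ accurately for large $c$, although almost every pair is unseen.

**Limitations.** We treat independent pairs and do not model overlapping context windows. The threshold concerns worst-case languages and eigenvalues of order $V$. Theorem 1 gives nothing for bounded noise, where $D=\infty$, and we have not optimized its constant $9$. It also does not constrain a learner who is told an exact parametric form for the noise. We make no empirical claim that natural language contains hidden features of this kind.

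## References

- N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.
- D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 1972.
- M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.
- Z. Fan. A statistical inference framework for PMI estimation and SGNS word embeddings. arXiv:2610.05058, 2026.
- J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
- S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. 2012.
- C. C. Heyde. On a property of the lognormal distribution. *J. Roy. Statist. Soc. B*, 1963.
- Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.
- J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
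- D. Karkada, J. B. Simon, Y. Bahri, M. R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in Word2Vec-like models. *NeurIPS*, 2025.
- M. G. Krein. On a problem of extrapolation of A. N. Kolmogorov. *Dokl. Akad. Nauk SSSR*, 1945.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- G. D. Lin. On the moment problems. *Statist. Probab. Lett.*, 1997.
- T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. *NeurIPS*, 2013.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
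- G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Z. Yin, Y. Shen. On the dimensionality of word embedding. *NeurIPS*, 2018.

## A Proofs

### A.1 Normalization, counts and analytic perturbations

**Lemma 7 (Normalization).**

*(a) For a language with profile $p$, let $\bar a_{ij}=P_{ij}/(p_ip_j)$. Then $\|M^\star-f(\bar a)\|_F=o(V)$.*

*(b) A noisy language has profile $p$. Moreover $Z\to1$ and $r_{ij}/a_{ij}\to1$ in probability, uniformly in $i,j$, and*

$$\|M^\star-\mathbb Ef(a)\|=o(V).$$

*The limits in (b) are uniform over families that satisfy the assumptions of the Setting uniformly.*

*Proof.* The function $f(e^x)=2\tanh(x/2)$ is 1-Lipschitz. With $z_i=P_i/p_i$,

$$|f(r_{ij})-f(\bar a_{ij})|\le\min(4,|\log z_i|+|\log z_j|).$$

The mean square of the right side over $i,j$ tends to zero, which proves (a).

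For (b), let $Z_i=\sum_jp_ja_{ij}$. Truncation at level $L$ gives

$$\mathbb E|Z_i-\mathbb EZ_i|\le L\sqrt{\max_jp_j}+2\max_j\mathbb E[a_{ij}1_{a_{ij}>L}].$$

Thus $\max_i\mathbb E|Z_i-1|\to0$. The first claims follow from

$$Z=\sum_ip_iZ_i,\qquad z_i=Z_i/Z,\qquad r_{ij}=a_{ij}Z/(Z_iZ_j).$$

It also follows that $\|M^\star-f(a)\|_F=o(V)$. Finally, $X=f(a)-\mathbb Ef(a)$ has bounded centered entries that are independent up to symmetry. Hence $\mathbb E\|X\|^4\le\mathbb E\operatorname{tr}X^4=O(V^3)$. ∎

**Poisson counts.** Fix $\epsilon>0$. Given a noisy language, draw conditionally independent counts

$$N_{ij}\sim\mathrm{Poi}(\mu_{ij}a_{ij}),\qquad \mu_{ij}=(2-1_{i=j})(1+\epsilon)np_ip_j,\qquad i\le j. \tag{5}$$

Listing the counted pairs in random order and orientation gives $\mathrm{Poi}((1+\epsilon)nZ)$ independent draws from $P$. With high probability there are at least $n$ of them. The corpus can therefore be simulated from $N$, jointly with the language, up to $o(1)$ in total variation. It suffices to prove our lower bounds for a learner who sees $N$.

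**Hardy spaces.** We use the following facts about $H^1$ of the upper half-plane (Garnett, 1981, Chapter II).

1. If $F\in H^1$, then $F(\cdot+\mathrm iy)\to F$ in $L^1$ as $y\downarrow0$, and $\|F(\cdot+\mathrm iy)\|_1\le\|F\|_1$. The function $F$ is bounded on each half-plane $\operatorname{Im}z\ge y>0$, and $\int F(u)(1+u^2)^{-1}du=\pi F(\mathrm i)$.
2. An integrable function $F$ is the boundary value of an $H^1$ function exactly when $\int F(u)e^{\mathrm i\tau u}du=0$ for all $\tau\ge0$.
3. Suppose $q\ge0$ is integrable and $\int|\log q|(1+u^2)^{-1}du<\infty$. There is a unique outer function $O\in H^1$ with $|O|=q$ on $\mathbb R$ and
$$O(\mathrm i)=\exp\Big(\frac1\pi\int\frac{\log q(u)}{1+u^2}du\Big).$$
If $F\in H^1$ and $F/O$ is bounded on $\mathbb R$, then $F/O\in H^\infty$.

Let $\xi\sim\nu$ with $D(\nu)<\infty$ and $\mathbb Ee^\xi<\infty$. Let $q$ be the even density of $u=\pm e^{\xi/2}$, with a uniform random sign. This change of variables sends $\nu_*$ to the standard Cauchy law, whose entropy is $\log4\pi$. It preserves relative entropy, so the outer function of $q$ satisfies

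$$4\pi O(\mathrm i)=e^{-D(\nu)}. \tag{6}$$

The function $(z+\mathrm i)^2O(z)$ is outer with integrable boundary modulus, so it lies in $H^1$. Since $q$ is even, uniqueness gives $O(-u)=\overline{O(u)}$.

Write $\pi_k(t)=e^{-t}t^k/k!$. The next lemma is the basis of all our lower bounds.

**Lemma 8 (Analytic perturbations).** *Let $(z+\mathrm i)^2F\in H^1$ and $\tau,\mu>0$. Put*

$$h(u)=\operatorname{Re}[e^{\mathrm i\tau u}F(u)],\qquad\Delta_k=\int\pi_k(\mu u^2)h(u)\,du.$$

*(a) We have $\int h=\int u^2h=0$ and $\int f(u^2)h(u)\,du=-4\pi e^{-\tau}\operatorname{Re}F(\mathrm i)$.*

*(b) We have $\sum_k|\Delta_k|\le e^{-\tau^2/8\mu}\|F\|_1$.*

*(c) Let $q$ be an even density with $|u|q(u)$ bounded, and let $Q_k=\int\pi_k(\mu u^2)q(u)\,du$. Suppose $|F(z)|\le Cq(|z|)$ for $\operatorname{Im}z\ge0$, $z\ne0$. Then for $1\le\gamma<2$,*

$$\sum_k\frac{\Delta_k^2}{Q_k}\le C'e^{-\gamma\tau^2/8\mu},$$

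*where $C'$ depends only on $C$, $q$ and $\gamma$.*

*Proof.* Both $F$ and $z^2F$ lie in $H^1$. Part (a) follows from fact 2 and from the Poisson formula for $e^{\mathrm i\tau z}F(z)$.

For $z=u+\mathrm iy$ we have the identity

$$|\pi_k(\mu z^2)|=e^{2\mu y^2}\pi_k(\mu|z|^2).$$

In particular, $\pi_k(\mu z^2)$ decays rapidly in horizontal strips. By fact 1 and Cauchy's theorem, we may move the integral of $\pi_k(\mu z^2)e^{\mathrm i\tau z}F(z)$ to the line $y=\tau/4\mu$. On that line $-\tau y+2\mu y^2=-\tau^2/8\mu$. Writing $\alpha=e^{-\tau^2/8\mu}$, we obtain

$$|\Delta_k|\le\alpha\int\pi_k\big(\mu(u^2+y^2)\big)\,|F(u+\mathrm iy)|\,du. \tag{7}$$

Summing over $k$ proves (b).

For (c), substitute $x=\operatorname{sign}(u)\sqrt{u^2+y^2}$ in (7). This gives

$$|\Delta_k|\le C\alpha\int\pi_k(\mu x^2)Y(x)q(x)\,dx,\qquad Y(x)=\frac{|x|\,1_{|x|>y}}{\sqrt{x^2-y^2}}.$$

The original integral also gives $|\Delta_k|\le CQ_k$. Let $x\sim q$ and $N\sim\mathrm{Poi}(\mu x^2)$. Then

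$$|\Delta_k|/Q_k\le C\min\big(1,\alpha\,\mathbb E[Y\mid N=k]\big).$$

Since $\min(1,t)^2\le t^\gamma$, Jensen's inequality yields $\sum_k\Delta_k^2/Q_k\le C^2\alpha^\gamma\,\mathbb EY^\gamma$. Splitting at $|x|=2y$,

$$\mathbb EY^\gamma\le2^\gamma+2\sup_x\big(|x|q(x)\big)\int_1^2\Big(\frac t{\sqrt{t^2-1}}\Big)^\gamma\frac{dt}t. \tag{8}$$

This is finite for $\gamma<2$ and does not depend on $y$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Leave each pair with $D(\nu_{ij})=\infty$ unchanged; for these pairs $E_{ij}=0$. For every other pair, take $q_{ij}$ and $O_{ij}$ as in (6), and set

$$\tau_{ij}=9\sqrt{np_ip_j\log V},\qquad t_{ij}=E_{ij}\,e^{D(\nu_{ij})+\tau_{ij}}\in[-\eta,\eta].$$

Define

$$q'_{ij}(u)=q_{ij}(u)-t_{ij}\operatorname{Re}[e^{\mathrm i\tau_{ij}u}O_{ij}(u)].$$

Because $|O_{ij}|=q_{ij}$, this lies between $(1-\eta)q_{ij}$ and $(1+\eta)q_{ij}$. By Lemma 8(a), it is a probability density with the same second moment as $q_{ij}$.

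Let $a'_{ij}=u^2$ with $u\sim q'_{ij}$, independently over pairs. These variables are uniformly integrable and have the original means, so they define a noisy language. Lemma 8(a) and (6) give

$$\mathbb Ef(a'_{ij})-\mathbb Ef(a_{ij})=t_{ij}e^{-\tau_{ij}-D(\nu_{ij})}=E_{ij}.$$

The claim about $M^\star$ follows from Lemma 7(b), under any coupling of the two languages.

Now use (5) with $\epsilon=1$, so that $\mu_{ij}\le4np_ip_j$. After averaging over the noise, the counts are independent in each language. By Lemma 8(b), the two laws of each count differ in $\ell^1$ by at most $V^{-81/32}$. There are at most $V^2$ counts, so the total variation distance tends to zero. ∎

For the next two proofs, note that $\|K\|\le\|K\|_F$ and $K_{ij}\le1$. Hence $\kappa_V\to1$ implies that

$$\text{for each fixed }t>0,\text{ only }o(V^2)\text{ pairs have }np_ip_j\log V>t. \tag{9}$$

Deleting $o(V^2)$ bounded entries of $E$ changes it by $o(V)$ in norm.

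**Proof of Corollary 2.** Let $f_0=\mathbb Ef(e^\xi)$ for $\xi\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Concavity gives $f_0\le f(1)=0$. The Lipschitz bound gives $|\mathbb Ef(a_{ij})-f_0|\le b$. Thus

$$E=T+f_0J-\mathbb Ef(a)$$

has entries of size at most $2b$. By (3), (9) and the strict inequality in the hypothesis, $E$ satisfies (4) with $\eta=1$ after deleting $o(V^2)$ entries. Theorem 1 and Lemma 7 give a twin with

$$\|M^\star(P')-T-f_0J\|=o(V).$$

Since $TJ=0$ and $f_0\le0$, the positive spectral part of $T+f_0J$ is $T$. Taking the positive part is uniformly continuous in operator norm on bounded sets of symmetric matrices, independently of dimension. This follows by approximating $\max(x,0)$ with polynomials. Applying it to the matrices divided by $V$, we find that the positive part of $M^\star(P')$ is within $o(V)$ of $T$. Its $(d+1)$-st eigenvalue is $o(V)$ by Weyl's inequality, so truncation to rank $d$ preserves the conclusion. ∎

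**Proof of Proposition 3.** Let $q$ and $O$ correspond to $\nu$, and define

$$c(\tau)=\int\varphi(u^2)e^{\mathrm i\tau u}O(u)\,du.$$

This function is continuous, and it is real because $O(-u)=\overline{O(u)}$.

Suppose it vanished for all $\tau>0$. By fact 2, $\varphi(u^2)O(u)$ would belong to $H^1$. By fact 3, $\varphi(u^2)$ would belong to $H^\infty$. A bounded analytic function with real boundary values is constant, which contradicts the hypothesis.

Fix $\tau>0$ with $c(\tau)\ne0$, and set $c=|c(\tau)|$. For each pair with $9\sqrt{np_ip_j\log V}\le\tau$, use the density

$$q(u)+\frac{E_{ij}}{c(\tau)}\operatorname{Re}[e^{\mathrm i\tau u}O(u)].$$

Leave the other pairs unchanged; by (9) there are $o(V^2)$ of them. The proof of Theorem 1 shows that the result is a twin. On each edited pair, $\mathbb E\varphi(a_{ij})$ has moved by $E_{ij}$.

In both languages the $a_{ij}$ are tight in $(0,\infty)$ and $r_{ij}/a_{ij}\to1$. Boundedness and continuity give $\|\varphi(r)-\varphi(a)\|_F=o(V)$. The fourth-moment bound in Lemma 7 gives $\|\varphi(a)-\mathbb E\varphi(a)\|=o(V)$. ∎

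**Proof of Proposition 4.** After subtracting $\log2$, each logistic term is 1-Lipschitz, vanishes at zero, and has size at most $R^2$. The empirical marginal has expected $\ell^1$ error at most $\sqrt{V/n}$. The negative term therefore contributes at most $2R^2\sqrt{V/n}$.

For the positive term, let $(i_t,j_t)$ be the sampled pairs and let $\varepsilon_t$ be independent random signs. Symmetrization, contraction and Grothendieck's inequality bound its contribution by

$$\frac{CR^2}n\,\mathbb E\max_{s,s'\in\{\pm1\}^V}\sum_{t\le n}\varepsilon_ts_{i_t}s'_{j_t}.$$

The maximum is over $4^V$ sub-Gaussian sums, so its expectation is $O(\sqrt{nV})$. ∎

### A.3 Proof of Theorem 5

**Lemma 9 (Unbiased estimation).** *Let $\Phi(z)=\sum_kc_kz^{2k}$ be entire, with real coefficients and $|\Phi(z)|\le Ce^{\tau|\operatorname{Im}z|}$. Write $(N)_k=N(N-1)\cdots(N-k+1)$, and define*

$$\hat\Phi(N)=\sum_{k\le N}c_k\mu^{-k}(N)_k.$$

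*For $a\ge0$ and $N\sim\mathrm{Poi}(\mu a)$,*

$$\mathbb E\hat\Phi(N)=\Phi(\sqrt a),\qquad\mathbb E\hat\Phi(N)^2\le C^2\big(1+\sqrt\pi\,\omega e^{\omega^2/4}\big),\qquad\omega=\tau/\sqrt\mu.$$

*Proof.* Put $t=\mu a$. The case $t=0$ is immediate. Let $\zeta$ be a standard complex Gaussian, with $\mathbb E|\zeta|^2=1$, and put $w=t+\sqrt t\,\zeta$. Then $\mathbb E(N)_k=t^k$ and

$$\mathbb E[(N)_k(N)_l]=\sum_j\binom kj\binom ljj!\,t^{k+l-j}=\mathbb E[w^k\bar w^l].$$

For polynomial $\Phi$, this proves unbiasedness and the identity

$$\mathbb E\hat\Phi(N)^2=\mathbb E\big|\Phi(\sqrt{w/\mu})\big|^2.$$

In general, Cauchy's estimates give $\sum_k|c_k||z|^{2k}\le2Ce^{2\tau|z|}$. The Taylor sums therefore converge in $L^2$ on the right, and hence on the left. Both conclusions pass to the limit.

Write $\sqrt w=x+\mathrm iy$. Then

$$t|\zeta|^2=|w-t|^2=(x^2+y^2-t)^2+4ty^2,$$

so $|y|\le|\zeta|/2$. It follows that

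$$\mathbb E\hat\Phi(N)^2\le C^2\,\mathbb Ee^{\omega|\zeta|}=C^2\Big(1+\omega\int_0^\infty e^{\omega s-s^2}ds\Big).$$

Completing the square finishes the proof. ∎

**The approximants.** For $\beta\in\{0,1\}$ and $\tau>0$, define

$$U(z)=e^{\mathrm i\tau z}(1+\mathrm i\beta z)^2\,\frac{1+\mathrm iz}{1-\mathrm iz},\qquad\Phi_{\beta,\tau}(z)=f(z^2)+\frac{e^{-\tau}}{(1+\beta)^2}\big(U(z)+U(-z)\big).$$

At $z=-\mathrm i$, the two summands of $\Phi_{\beta,\tau}$ have principal parts $-2/(1-\mathrm iz)$ and $2/(1-\mathrm iz)$. These cancel. The function is even, so it is entire. On the real line it is real and satisfies

$$|\Phi_{\beta,\tau}(u)-f(u^2)|\le\frac{2e^{-\tau}(1+\beta^2u^2)}{(1+\beta)^2}. \tag{10}$$

We also have, with an absolute constant $C$,

$$|\Phi_{\beta,\tau}(z)|\le C(1+\beta|z|^2)e^{\tau|\operatorname{Im}z|}. \tag{11}$$

Outside the discs $|z\pm\mathrm i|<1/2$, this is immediate from the formula. Inside them, the maximum principle gives the bound $Ce^{\tau/2}$, which suffices because $|\operatorname{Im}z|\ge1/2$ there.

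**The estimator.** Fix a small $\epsilon>0$ and condition on the language. Keep the first $\mathrm{Poi}((1-\epsilon)n)$ pairs of the corpus, which is possible with high probability. Up to this vanishing error, the counts for $i<j$ are independent, with

$$N_{ij}\sim\mathrm{Poi}(\mu_{ij}\bar a_{ij}),\qquad\mu_{ij}=2(1-\epsilon)np_ip_j.$$

Apply Lemma 9 to $\Phi_{0,\tau_{ij}}$, where

$$\tau_{ij}=(1-\epsilon)\sqrt{8np_ip_j\log V}.$$

For every pair, $\omega^2/4=(1-\epsilon)\log V$. Each estimate therefore has second moment at most $s^2=O(V^{1-\epsilon}\sqrt{\log V})$.

Clip the estimates to $[-L,L]$ with $L=V^{1-\epsilon/2}$. This changes each mean by at most $s^2/L=o(1)$. Let $\hat M$ be the resulting symmetric matrix, with zero diagonal.

Consider a symmetric matrix whose entries are centered, independent up to symmetry, bounded by $2L$, and of variance at most $s^2$. The matrix Bernstein inequality (Tropp, 2012) bounds its norm by $O(s\sqrt{V\log V}+L\log V)$ with probability at least $1-1/V$. Hence

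$$\|\hat M-\mathbb E\hat M\|=o(V). \tag{12}$$

**Bias for a general profile.** By (10), each off-diagonal entry of $\mathbb E\hat M-f(\bar a)$ has size at most

$$2K_{ij}^{1-\epsilon}+o(1)\le2K_{ij}+2\epsilon+o(1).$$

The diagonal entries have size at most $2$. The norm of this matrix is therefore at most $(2\kappa+2\epsilon+o(1))V$.

**Bias in the flat critical regime.** All the $\tau_{ij}$ now equal a number $\tau\to(1-\epsilon)\sqrt{8c}$. Take $\epsilon$ small enough that this limit exceeds $2\epsilon$. Replace the approximant by

$$\Phi=\chi\,\Phi_{1,\tau-2\epsilon}+2(1-\chi),\qquad\chi(z)=\Big(\frac{\sin\epsilon z}{\epsilon z}\Big)^2.$$

We have $|\chi(z)|\le C_\epsilon e^{2\epsilon|\operatorname{Im}z|}/(1+|z|^2)$. By (11), $|\Phi(z)|\le C'_\epsilon e^{\tau|\operatorname{Im}z|}$, so (12) still holds.

On the real line, $0\le\chi\le1$ and $1-\chi\le\epsilon^2u^2/3$. Thus (10) gives

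$$|\Phi(\sqrt a)-f(a)|\le e^{-\tau+2\epsilon}\,\frac{1+a}2+\frac{4\epsilon^2}3.$$

All but $o(V)$ rows satisfy $\sum_j\bar a_{ij}=VP_i/p_i\le(1+\epsilon)V$. On the principal submatrix of these rows, the bias has absolute row sums at most $(\kappa+O(\epsilon)+o(1))V$. This bounds its norm. The remaining $o(V^2)$ entries are bounded and contribute $o(V)$.

In both regimes, choosing $\epsilon$ small and using Lemma 7(a) gives $\|\hat M-M^\star\|\le(\theta_++\delta)V$ with high probability.

**The projector.** Let $\Pi$ project onto the eigenvectors of $\hat M$ with eigenvalue above $\delta V$. The entries of $\mathbb E\hat M$ are bounded by a constant $C''_\epsilon$, so it has at most $4(C''_\epsilon/\delta)^2$ eigenvalues above $\delta V/2$. By (12), the same number bounds the rank of $\Pi$ with high probability. If $M^\star v=\lambda v$ with $\|v\|=1$ and $\lambda>\delta V$, then

$$(\lambda-\delta V)\|v-\Pi v\|\le\|(\hat M-\lambda I)v\|\le\|\hat M-M^\star\|.\qquad∎$$

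### A.4 Proof of Theorem 6

**Two families of noise laws.** In each family we fix an even density $q$ and a constant $0<A\le2$. For every $\tau>0$ we construct probability densities

$$q_\pm=q-\operatorname{Re}[e^{\mathrm i\tau u}F_\pm]$$

such that

$$|F_\pm(z)|\le Cq(|z|),\qquad4\pi F_\pm(\mathrm i)=\pm A,\qquad f_0:=\int f(u^2)q(u)\,du\le0. \tag{13}$$

The constant $C$ will not depend on $\tau$. In both families, $(1+u^2)q(u)$ is integrable and $|u|(1+u^2)q(u)$ is bounded. The substitution leading to (8), applied to $(1+u^2)q$ with $\gamma=1$, then shows that $(z+\mathrm i)^2F_\pm\in H^1$. So all parts of Lemma 8 apply. In particular,

$$\int f(u^2)q_\pm(u)\,du=f_0\pm Ae^{-\tau}. \tag{14}$$

*Gaussian family.* Let $q$ correspond to $\mathcal N(m,\sigma^2)$ with $m=-\sigma^2/2$. With $\ell=\log(-\mathrm iz)$ on the principal branch, put

$$O(z)=\frac1{\sigma\sqrt{2\pi}}\exp\!\Big(-\ell-\frac{(2\ell-m)^2+\pi^2}{2\sigma^2}\Big).$$

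Since $|\operatorname{Im}\ell|\le\pi/2$,

$$|O(z)|=q(|z|)\exp\!\Big(\frac{4(\operatorname{Im}\ell)^2-\pi^2}{2\sigma^2}\Big)\le q(|z|).$$

Take $F_\pm=\pm O$. Then $q_\pm\ge0$ and $(q_++q_-)/2=q$. By (3), $A=e^{-D(\mathcal N(m,\sigma^2))}$. Finally, $\int u^2q=1$, so $f_0\le0$ by concavity.

*Extremal family.* Fix $0<\beta\le1$ and $0<t<1$. Define

$$q(u)=\frac{1+\beta}{\pi(1+u^2)(1+\beta^2u^2)},\qquad O(z)=\frac{1+\beta}{\pi(1-\mathrm iz)^2(1-\mathrm i\beta z)^2},$$

$$\Theta(z)=e^{\mathrm i\tau z}\frac{(1+\mathrm iz)(1+\mathrm i\beta z)}{(1-\mathrm iz)(1-\mathrm i\beta z)},\qquad F_\pm=\frac{\pm2tO}{1\pm t\Theta}.$$

On the real line, $|\Theta|=1$ and $q\Theta=e^{\mathrm i\tau u}O$. Therefore

$$q_\pm=q\,\operatorname{Re}\frac{1\mp t\Theta}{1\pm t\Theta}\ge0.$$

In the upper half-plane, $|\Theta|\le1$ and $|O(z)|\le q(|z|)$. Also $\Theta(\mathrm i)=0$. Partial fractions give

$$\int q=1,\qquad\int u^2q=\frac1\beta,\qquad f_0=-\frac{2\beta}{1+\beta}.$$

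Hence (13) holds with $C=2/(1-t)$ and $A=2t/(1+\beta)$.

**The language.** Choose a family with $A\kappa>\theta$, as follows.

- For a general profile, use the extremal family with $\beta=1$ and $t$ near $1$.
- For a top-heavy profile, use the extremal family with $\beta$ near $0$ and $t$ near $1$.
- For the last assertion of the theorem, use the Gaussian family.

Fix $\epsilon>0$ with $A(\kappa-\epsilon)>\theta$, and put

$$\tau_{ij}=(1+\epsilon)\sqrt{8np_ip_j\log V}.$$

Draw $s$ uniformly from $\{\pm1\}^V$. Given $s$, draw independently $a_{ij}=u_{ij}^2$, where $u_{ij}$ has density $q_{s_is_j}$ with parameter $\tau_{ij}$. In the Gaussian family, averaging over $s$ gives each off-diagonal $\xi_{ij}$ the stated Gaussian law.

In the first and third cases, $\mathbb E[a_{ij}\mid s]=1$. In the second case this mean is $1/\beta$. There we reset $a_{ij}=1$ whenever $i$ or $j$ is among the $o(V)$ words that carry mass $1-o(1)$. This affects $o(V^2)$ pairs and makes $\sum_jp_j\mathbb E[a_{ij}\mid s]\to1$ uniformly in $i$.

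Since $q_\pm\le(1+C)q$, in every case we have a noisy language given $s$, uniformly in $s$. Write $D_x=\operatorname{diag}(x)$. Lemma 7 and (14) give

$$M^\star=f_0J+D_sBD_s+X,\qquad B_{ij}=AK_{ij}^{1+\epsilon},\qquad\|X\|=o(V). \tag{15}$$

**The top eigenvalue.** Let $x$ be a unit Perron vector of $B$. Since $\mathbb E(\mathbf 1^\top D_sx)^2=1$, testing (15) on $D_sx$ gives $\lambda_1(M^\star)\ge\|B\|-o(V)$. Also $|K_{ij}^{1+\epsilon}-K_{ij}|\le\epsilon$, so $\|B\|\ge A(\kappa_V-\epsilon)V$. Thus $\lambda_1(M^\star)\ge\theta V$ with high probability.

**The counts carry little information.** Use the counts (5). For every pair,

$$\frac{\tau_{ij}^2}{8\mu_{ij}}\ge\frac{1+\epsilon}2\log V.$$

Choose $1\le\gamma<2$ with $\gamma(1+\epsilon)>2$. Let $\mathbb Q$ be the product law of the counts when every $q_\pm$ is replaced by $q$. Relative entropy adds over independent counts and is at most the $\chi^2$ divergence. Lemma 8(c) therefore bounds the mutual information:

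$$I(s;N)\le\mathbb E_s\,\mathrm{KL}(\mathbb P_{N\mid s}\,\|\,\mathbb Q)\le C'V^{2-\gamma(1+\epsilon)/2}=o(V). \tag{16}$$

**No small subspace captures the signs.** Let $\Gamma$ be a fixed matrix with $0\preceq\Gamma\preceq I$, and let $y$ be a standard Gaussian vector. Then

$$\mathbb E_se^{s^\top\Gamma s/4}=\mathbb E_y\mathbb E_se^{y^\top\Gamma^{1/2}s/\sqrt2}\le\mathbb E_ye^{y^\top\Gamma y/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}.$$

Now let $\Gamma$ depend on $N$ and on independent randomness. Apply the Donsker–Varadhan inequality to the joint law of $(s,N)$ and the product of its marginals, with test function $s^\top\Gamma s/4-\operatorname{tr}\Gamma/2$. This gives

$$\mathbb E\,s^\top\Gamma s\le4I(s;N)+2\,\mathbb E\operatorname{tr}\Gamma. \tag{17}$$

Let $b_j$ be the columns of $B$, whose entries lie in $[0,2]$. Take

$$\Gamma=\frac1{4V}\sum_jD_{b_j}\Pi D_{b_j}.$$

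Then $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le d=o(V)$. By (16) and (17),

$$\mathbb E\|\Pi D_sB\|_F^2=4V\,\mathbb E\,s^\top\Gamma s=o(V^2). \tag{18}$$

**Conclusion.** Let $v$ be any feature with eigenvalue $\lambda\ge\theta V$, and let $e=\mathbf 1/\sqrt V$. By (15),

$$(\lambda-f_0V)\,e^\top v=\frac{(Bs)^\top D_sv}{\sqrt V}+e^\top Xv.$$

We have $\mathbb E\|Bs\|^2=\|B\|_F^2\le4V^2$, so the right side is $o(V)$. Since $f_0\le0$, it follows that $e^\top v=o(1)$, uniformly over these features. Applying $\Pi$ to the eigenvalue equation and using (18),

$$\|\Pi v\|\le\frac{|f_0|\,V\,|e^\top v|+\|\Pi D_sB\|_F+\|X\|}{\theta V}=o(1),$$

again uniformly. ∎
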